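\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{{\theta^\star}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Global maximum likelihood in latent variable models\\ by tempered stochastic mirror descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study latent variable models whose complete-data negative log-likelihood is convex in the parameter. Their marginal likelihood can have many local maxima. We show that mirror descent driven by a single posterior draw per iteration nevertheless comes close to the global maximum, from any starting point. Suppose that complete-data gradients are bounded by $G$ on a Euclidean ball of radius $D$. Then the expected time to come within $\eps$ of the best average log-likelihood on that ball is at most $(2/\eps)\exp(2G^2D^2/\eps)$, whatever the dimension, the sample size and the latent space. If the latent variable takes at most $e^K$ values, $K\ge1$, tempering gives an exponent of order $G^2D^2K/(\eps(K+\eps))$. For $\eps+\eps^2\le G^2D^2/96$, no algorithm using exact E-steps and M-steps improves this exponent by more than a constant factor in the worst case. With a ridge penalty of strength $l$, decreasing steps and restarts, the cost becomes polynomial in $1/\eps$. Its degree, $G^2/(2l)+O(1)$, is optimal up to the additive constant.
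\end{abstract}

\section{Introduction}

A latent variable model (LVM) specifies a joint density $p_\theta(x,y)$ for an observation $y$ and an unobserved variable $x\in\cX$. Maximum marginal likelihood estimation (MMLE) looks for
\begin{equation}\label{eq:mmle}
\ts\in\argmin_{\theta\in\Theta}f(\theta),\qquad f(\theta):=-\int\log p_\theta(y)\,\nu(dy),\qquad p_\theta(y)=\int p_\theta(x,y)\,dx .
\end{equation}
Here $\nu$ may be a point mass at one observation, the empirical law of a data set, or a population law. In many LVMs the function $U(\theta,x,y):=-\log p_\theta(x,y)$ is convex in $\theta$, so that estimation would be a convex problem if $x$ were observed. Integrating over $x$ destroys this convexity.

The usual tools for~\eqref{eq:mmle} are expectation maximisation (EM; \citealp{dlr}) and its stochastic versions \citep{celeux,gu,delyon}. Their finite-time guarantees mostly concern stationary points \citep{karimi} or starting points near the solution \citep{bwy}. Particle methods descend a free energy jointly in the parameter and in the law of $x$ \citep{kuntz,ipla}. Global rates for these methods, and for EM, are known under joint log-concavity or under functional inequalities which exclude suboptimal local maxima \citep{ckpj,cj}. Simulation noise and tempering have long been used to escape such maxima \citep{celeux,ueda,allass}, and some annealed or interacting particle schemes target the global maximum asymptotically \citep{jdd,gerber}.

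\citet{crucinio} proposed a mirror descent scheme which combines tempering with sequential Monte Carlo and applies to discrete latent variables. Proposition~2 of that paper asserts global convergence when $U$ is strongly convex and smooth in $\theta$ alone. That assertion does not hold (Proposition~\ref{prop:fail}), but it raises a basic question: what does convexity of the complete-data problem guarantee for global MMLE?

We answer this question up to constant factors in the exponent. The main change to the algorithm is to compute the gradient from \emph{one} resampled particle instead of averaging over particles. The Bregman divergence to $\ts$ need not decrease on average, but its negative exponential increases on average at every point that is not nearly optimal. This leads to three results.
\begin{enumerate}
\item We bound the time needed to reach a globally $\eps$-optimal parameter, for any strongly convex mirror map and any latent space, when $U$ is convex and either Lipschitz or smooth in $\theta$ (Theorem~\ref{thm:main}). In the Lipschitz case on a bounded set, such a parameter can also be identified without computing any marginal likelihood (Corollary~\ref{cor:total}).
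\item For Lipschitz $U$ with a ridge penalty, the cost is polynomial in $1/\eps$ (Theorem~\ref{thm:ridge}).
\item In the Euclidean Lipschitz setting we prove matching lower bounds against all algorithms that use exact E-steps and M-steps (Theorem~\ref{thm:lower}). Under the gap exponential time hypothesis, the exponent is also optimal among all algorithms for a box-constrained mixture of two logistic regressions (Proposition~\ref{prop:eth}).
\end{enumerate}

The closest global guarantees that we know are of a different kind. Grid search and the general bounds for Langevin dynamics \citep{rrt} are exponential in the dimension; \citet{muzellec} remove the dimension by regularising in a reproducing kernel Hilbert space. \citet{azizian} describe the hitting times of stochastic gradient descent for small step sizes in terms of a problem-dependent quasi-potential. Restart bounds for EM depend on the unknown probability of the right basin \citep{chen}. Exponents free of the dimension are known for special objectives, such as Gaussian kernel density estimates \citep{lee}. For $L$-Lipschitz losses of linear predictors and norm-bounded networks, \citet{zhang} obtain the exponent $(L/\eps)^2\log(L/\eps)$. Our exponent is linear in $1/\eps$, covers a whole class of LVMs, and is attained by a standard stochastic approximation scheme. The idea of analysing a random local search through its distance to a fixed solution goes back at least to random walk algorithms for satisfiability \citep{schoning}.

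Section~\ref{sec:md} explains why averaged gradients fail and derives the inequality behind our results. Section~\ref{sec:alg} gives the algorithm, its convergence properties and the lower bounds. Examples are in Section~\ref{sec:ex}, limitations in Section~\ref{sec:end}, and proofs in the appendices.

\subsection*{Notation}
The set $\Theta\subseteq\R^d$ is closed and convex. We write $\|\cdot\|$ for a norm on $\R^d$, $\|\cdot\|_*$ for its dual and $|\cdot|$ for the Euclidean norm. Densities on $\cX$ are taken with respect to a fixed $\sigma$-finite measure, and $p_\theta(x|y)$ is the posterior. Gradients are always in $\theta$. A point is \emph{$\eps$-optimal} if its objective value exceeds the minimum over $\Theta$ by at most $\eps$. Finally, $\E_\star$ denotes expectation when $Y\sim\nu$ and $X\sim p_\ts(\cdot|Y)$.

\section{Mirror descent and global maximum likelihood}\label{sec:md}

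\subsection{Background on mirror descent}
We use the setting of \citet{njls}. Let $h:\Theta\to\R$ be continuous and $1$-strongly convex for $\|\cdot\|$, with Bregman divergence $B_h(u|\theta)=h(u)-h(\theta)-\ip{\nabla h(\theta),u-\theta}$. The mirror step from $\theta$ with gradient $g$ and step size $\gamma$ is
\begin{equation}\label{eq:step}
\theta^+=\argmin_{v\in\Theta}\{\gamma\ip{g,v}+B_h(v|\theta)\}.
\end{equation}
We suppose that $h$ is differentiable at the initial point and at all points produced by these steps. This covers $h=|\cdot|^2/2$ and the negative entropy on the simplex. The first-order condition for~\eqref{eq:step} reads
\[
B_h(u|\theta)-B_h(u|\theta^+)\ge\gamma\ip{g,\theta^+-u}+B_h(\theta^+|\theta),\qquad u\in\Theta .
\]
Since $B_h(\theta^+|\theta)\ge\|\theta^+-\theta\|^2/2$, it implies
\begin{equation}\label{eq:three}
\gamma^{-1}\left[B_h(u|\theta)-B_h(u|\theta^+)\right]\ge\ip{g,\theta-u}-\frac\gamma2\|g\|_*^2 .
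\end{equation}

\subsection{Mirror descent with one imputed latent variable}
The following conditions are required for every $x$ and $\nu$-almost every $y$.

\begin{assumption}\label{ass:convex}
The map $\theta\mapsto U(\theta,x,y)$ is finite and convex on $\Theta$, with a measurable choice of subgradient $\nabla U$. The function $\log p_\theta(y)$ is $\nu$-integrable for each $\theta$, and the minimiser $\ts$ exists.
\end{assumption}

\begin{assumption}\label{ass:grad}
One of the following holds.
\begin{itemize}
\item[(L)] $\|\nabla U(\theta,x,y)\|_*\le G$ for all $\theta\in\Theta$.
\item[(S)] $U(\cdot,x,y)$ is convex on $\R^d$ with $L$-Lipschitz gradient, $2\E_\star\|\nabla U(\ts,X,Y)\|_*^2\le G^2$, and the step size satisfies $\gamma\le1/(2L)$.
\end{itemize}
\end{assumption}

No regularity in $x$ is needed, and the model may be misspecified. For one observation, the Euclidean norm and an interior $\ts$, the expectation in (S) is the trace of the missing information at $\ts$.

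For one observation and $h=|\cdot|^2/2$, the scheme of \citet{crucinio} is
\begin{equation}\label{eq:det}
\theta_{n+1}=\theta_n-\gamma_{n+1}\int\nabla U(\theta_n,x,y)\mu_n(x)\,dx,\qquad
\mu_{n+1}(x)\propto\mu_n(x)^{1-\gamma_{n+1}}p_{\theta_n}(x,y)^{\gamma_{n+1}} .
\end{equation}
It can stay away from the optimum even in the Gaussian mixture considered in that paper.

\begin{prop}\label{prop:fail}
Let $R\ge1$, $\cX=\{-1,1\}$, $y=2R$ and $p_\theta(x,y)\propto\exp\{R^2x-(y-x\theta)^2/2\}$, so that $\partial_\theta^2U\equiv1$. Start~\eqref{eq:det} from $\theta_0\le-R$ and $\mu_0(x)\propto e^{-x}$, with any step sizes in $(0,1]$. Then $f(\theta_n)>f(\ts)+R^2$ for all $n$.
\end{prop}

The free energy $\KL(\mu_n|p_{\theta_n}(\cdot,y))$ is at least $f(\theta_n)$, so it does not approach its minimum either. The argument for Proposition~2 of \citet{crucinio} applies the three-point inequality as if the $\mu$-update were directed at $p_\ts$, whereas it is directed at $p_{\theta_n}$.

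Now replace the average in~\eqref{eq:det} by $g=\nabla U(\theta,X,y)$ for a single $X\sim p_\theta(\cdot|y)$, and put $V(\theta)=\exp\{-B_h(\ts|\theta)/\gamma\}$. Under (L), inequality~\eqref{eq:three} and convexity give
\begin{equation}\label{eq:key}
\frac{\E V(\theta^+)}{V(\theta)}\ge e^{-\gamma G^2/2}\,\E\,e^{U(\theta,X,y)-U(\ts,X,y)}
=e^{-\gamma G^2/2}\,\frac{p_\ts(y)}{p_\theta(y)} .
\end{equation}
The equality holds because the posterior mean of a complete-data likelihood ratio is the marginal likelihood ratio. Thus $V$ grows in expectation wherever $f(\theta)-f(\ts)>\gamma G^2/2$, including at poor local optima. Since $V\le1$, this growth cannot continue indefinitely.

\section{A tempered particle algorithm}\label{sec:alg}

\subsection{The algorithm}
Exact posterior draws are often unavailable. Algorithm~\ref{alg} replaces them by importance resampling from a positive reference density $\mu_0(\cdot|y)$, and tempers the weights by an exponent $\lambda\in(0,1]$.

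\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE \textit{Inputs:} $\theta_0$, step size $\gamma$, exponent $\lambda$, number of particles $N$, reference density $\mu_0$.
\FOR{$n\ge1$}
\STATE \textit{Propose:} draw $Y\sim\nu$, then $X^1,\dots,X^N$ independently from $\mu_0(\cdot|Y)$.
\STATE \textit{Reweight:} set $w^i=\{p_{\theta_{n-1}}(X^i,Y)/\mu_0(X^i|Y)\}^\lambda$.
\STATE \textit{Resample:} select one particle $X$, with probabilities proportional to $w^i$.
\STATE \textit{Update:} obtain $\theta_n$ from $\theta_{n-1}$ by~\eqref{eq:step} with $g=\nabla U(\theta_{n-1},X,Y)$.
\ENDFOR
\end{algorithmic}
\caption{Tempered stochastic mirror descent.}\label{alg}
\end{algorithm}

By $N=\infty$ we mean that $X$ is drawn exactly from the density proportional to $\mu_0(x|Y)^{1-\lambda}p_{\theta_{n-1}}(x,Y)^\lambda$. The case $N=\infty$, $\lambda=1$ is classical. For Euclidean $h$ it is stochastic gradient EM. If $U$ is a natural exponential family and $h$ is its log-partition function, it is stochastic approximation EM with constant step and a Bregman projection onto $\Theta$; see \citet{kunstner} for this correspondence.

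The reference density enters our bounds only through its relation to the posterior at $\ts$. Put $\rho_\theta(x,y)=p_\theta(x|y)/\mu_0(x|y)$, and let $K$ and $\chi$ be any numbers with
\[
K\ge\E_\star\log\rho_\ts=\int\KL\big(p_\ts(\cdot|y)\,|\,\mu_0(\cdot|y)\big)\,\nu(dy),\qquad \chi\ge\E_\star\rho_\ts .
\]
For finite $\cX$ and uniform $\mu_0$ one can take $K=\log|\cX|$ and $\chi=|\cX|$. Terms containing $K$ are omitted when $\lambda=1$, and terms containing $\chi$ are omitted when $N=\infty$.

\subsection{Convergence properties}
The results of this subsection are proved in Appendix~\ref{app:upper}.

\begin{theorem}[Global hitting time]\label{thm:main}
Under Assumptions~\ref{ass:convex} and~\ref{ass:grad}, let $\delta>0$ and
\begin{equation}\label{eq:eps}
\eps=\frac{\gamma G^2}2+\frac{1-\lambda}{\lambda}K+\sqrt{\frac\chi N}+\delta .
\end{equation}
Let $\tau$ be the first $n\ge0$ at which the iterate $\theta_n$ of Algorithm~\ref{alg} is $\eps$-optimal. For every $\theta_0$ and every integer $T\ge0$,
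\begin{equation}\label{eq:prob}
\Prob(\tau\le T)\ge e^{-\lambda B_h(\ts|\theta_0)/\gamma}-e^{-\lambda\delta T}.
\end{equation}
If moreover $B_h(\ts|\theta)\le\bar B$ for all $\theta\in\Theta$, then
\begin{equation}\label{eq:mean}
\E\tau\le\frac{e^{\lambda\bar B/\gamma}-1}{\lambda\delta}.
\end{equation}
\end{theorem}

Under (L) on a Euclidean ball of radius $D$, the choice $\lambda=1$, $N=\infty$, $\gamma=\eps/G^2$ gives
\begin{equation}\label{eq:simple}
\E\tau\le\frac2\eps\exp\left(\frac{2G^2D^2}{\eps}\right),
\end{equation}
without restarts or added noise. At the other extreme, when nothing is latent we have $K=0$. Letting $\lambda\downarrow0$ in~\eqref{eq:mean} then recovers the convex rate $O(G^2\bar B/\eps^2)$.

The chain can leave a good region after visiting it, so an estimator must select among the iterates. Given a \emph{batch} $(Y,X^1,\dots,X^N)$ drawn as in line~3, let
\[
\hat p_\theta=\frac1N\sum_{i=1}^N\frac{p_\theta(X^i,Y)}{\mu_0(X^i|Y)} .
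\]
By \emph{validation} we mean drawing $M$ fresh batches and returning the iterate with the largest average of $\log\hat p_\theta$.

\begin{cor}\label{cor:total}
Assume Assumption~\ref{ass:convex} and (L). Suppose that $\|\theta-\theta_0\|\le D$ on $\Theta$, that $B_h(\ts|\theta_0)\le B$, that $K\ge1$ and that $\chi<\infty$. Let $\eps>0$, $\alpha\in(0,1)$ and
\[
\gamma=\frac{\eps}{2G^2},\qquad\lambda=\frac{4K}{4K+\eps},\qquad S=\frac{\lambda B}\gamma=\frac{8G^2BK}{\eps(4K+\eps)} .
\]
Then independent runs of Algorithm~\ref{alg} from $\theta_0$, followed by validation, return an $\eps$-optimal point with probability at least $1-\alpha$. The total number of draws from $\nu$ and $\mu_0$, evaluations of $U$, $\nabla U$ and $\mu_0$, and mirror steps is at most $e^S$ times a fixed polynomial in $S$, $GD$, $\chi$, $1/\eps$ and $\log(1/\alpha)$.
\end{cor}

For example, on the simplex with $\ell_\infty$-bounded gradients, the entropic mirror map has $B=\log d$ and gives $e^S\le d^{2G^2/\eps}$.

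We next add a ridge penalty. Let $f^l=f+l|\cdot|^2/2$, and let $\ts$, $\E_\star$ and $\chi$ now refer to a minimiser of $f^l$. Suppose that $0\in\Theta$. Take $\theta_0=0$ and $\lambda=1$, and replace line~6 by the composite step \citep{duchi}
\begin{equation}\label{eq:ridge}
\theta_n=\argmin_{v\in\Theta}\left\{\ip{g,v}+\frac l2|v|^2+\frac{ln}2|v-\theta_{n-1}|^2\right\}.
\end{equation}
This is the Euclidean projection of $(n\theta_{n-1}-g/l)/(n+1)$ onto $\Theta$.

\begin{theorem}[Polynomial cost with a ridge penalty]\label{thm:ridge}
Assume Assumption~\ref{ass:convex} and (L) for the Euclidean norm, and put $\kappa=G^2/(2l)$. If $\eps>0$ and the integer $T$ satisfies $\eps T\ge\kappa(1+\log(T+1))+\log2$, then
\[
\Prob\left(\min_{n\le T}f^l(\theta_n)\le f^l(\ts)+\eps+\sqrt{\chi/N}\right)\ge\frac{e^{-\eps}}2\left(\frac\eps\kappa\right)^{\kappa}.
\]
\end{theorem}

For fixed $\kappa$ and small $\eps$, independent runs therefore reach this accuracy with probability at least $1/2$ within $O(\eps^{-\kappa-1}\log(1/\eps))$ iterations in total.

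\subsection{Optimality}
We compare Algorithm~\ref{alg} with methods that have much stronger access to the model. They know $\Theta$, $\cX$ and $\nu$, have unlimited computing time, and may ask two kinds of query.
\begin{itemize}
\item An \emph{E-query} at $\theta\in\Theta$ returns $U(\theta,x,y)$ and $\nabla U(\theta,x,y)$ for all $x$ and all observed $y$. In particular, it reveals $f(\theta)$ and all the exact posteriors.
\item An \emph{M-query} specifies distributions $q(\cdot|y)$ on $\cX$. It returns a minimiser over $\Theta$ of $\iint U(\theta,x,y)q(dx|y)\nu(dy)$, with the ridge penalty added if there is one.
\end{itemize}
Consider models with finitely many observations and finite $\cX$, where $\Theta$ is a centred Euclidean ball in any dimension, and where Assumption~\ref{ass:convex} and (L) hold for the Euclidean norm. For a class of such models, let $\mathcal Q(\eps)$ be the smallest query budget with which a randomised algorithm returns an $\eps$-optimal point with probability at least $1/2$ on every member. The next two results are proved in Appendix~\ref{app:lower}.

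\begin{theorem}[Complexity of global MMLE]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Take the models with radius $D$ and $|\cX|\le e^K$, where $K\ge1$. If $96(\eps+\eps^2)\le G^2D^2$, then, for a universal constant $C$,
\[
\tfrac12e^{\mathsf S/2560}-1\le\mathcal Q(\eps)\le C(1+\eps^{-1})(1+\mathsf S)\,e^{4\mathsf S},\qquad\mathsf S=\frac{G^2D^2K}{\eps(K+\eps)} .
\]
\item[(b)] Take the models with radius $D$ and any finite $\cX$. For fixed $G$ and $D$, as $\eps\to0$,
\[
\left(\frac1{4e}-o(1)\right)\frac{G^2D^2}\eps\le\log\mathcal Q(\eps)\le\left(\frac14+o(1)\right)\frac{G^2D^2}\eps .
\]
\item[(c)] Take the penalised problem with $\kappa=G^2/(2l)>1/2$, any radius and any finite $\cX$. There are $c,C>0$ depending on $G$ and $l$ such that, for all small $\eps$,
\[
c\,\eps^{-\kappa+1/2}\le\mathcal Q(\eps)\le C\eps^{-\kappa-1}\log(1/\eps).
\]
\end{enumerate}
The upper bounds are attained by independent runs of Algorithm~\ref{alg}, with update~\eqref{eq:ridge} in case (c).
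\end{theorem}

The exponent in (a) also governs an explicit model. Let $s(t)=1/(1+e^{-t})$. Consider binary responses $r$ and covariates $|v|\le1$, with
\begin{equation}\label{eq:logit}
p_\theta(r=1|v)=\tfrac12s(\ip{\theta,v}-\zeta)+\tfrac12s(-\ip{\theta,v}-\zeta).
\end{equation}
The intercept $\zeta$ is given, and $\Theta=[-b,b]^d$. Put $D=b\sqrt d$. Corollary~\ref{cor:total} applies with $G=K=1$ and $\chi=2$, and gives $S\le4D^2/(\eps+\eps^2)$.

We use the randomised gap exponential time hypothesis (Gap-ETH; \citealp{dinur,mr}) through one consequence, which follows from the linear-size reduction to Max-Cut \citep{py}. There are $\eta\in(0,1)$ and $c_0>0$ such that no bounded-error algorithm running in time $O(e^{c_0d})$ finds, in every multigraph with $d$ vertices and $O(d)$ edges, a cut whose fraction of edges is within $\eta$ of the maximum.

\begin{prop}\label{prop:eth}
Under randomised Gap-ETH there is $c>0$ such that no bounded-error algorithm finds an $\eps$-optimal parameter for~\eqref{eq:logit} in time $\exp\{cD^2/(\eps+\eps^2)\}$ times a polynomial in the input length, $D$ and $1/\eps$.
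\end{prop}

\section{Examples}\label{sec:ex}

\subsection{Gaussian mixture}\label{sec:gm}
The model of Proposition~\ref{prop:fail} separates the roles of noise and tempering. Take $\Theta=[-2R,2R]$, $\theta_0\le-R$, $\mu_0(x)\propto e^{-x}$ and $\eps=R^2$. The averaged scheme~\eqref{eq:det} never becomes $\eps$-optimal. Algorithm~\ref{alg} with $N=\infty$, $\lambda=1$ and any $\gamma\le1$ needs at least $e^{2R^2}$ iterations on average. With $N=\infty$, $\gamma=1/32$ and $\lambda=12/(12+R^2)$, its expected hitting time is bounded uniformly in $R$. The calculations are in Appendix~\ref{app:gm}.

\subsection{Mixtures of experts}
Let $y=(v,r)$ with $|v|\le1$ and $r\in\{-1,1\}$. A mixture of $k$ logistic experts has
\[
p_\theta(x,r|v)=\frac{e^{\ip{a_x,v}}}{\sum_{j=1}^ke^{\ip{a_j,v}}}\,s(r\ip{b_x,v}),\qquad\theta=(a_j,b_j)_{j\le k}.
\]
Here $U$ is convex. The gate contributes at most $2$ to $|\nabla U|^2$ and the expert at most $1$, so $G^2=3$. By~\eqref{eq:simple}, stochastic gradient EM on $\{|\theta|\le D\}$ visits a globally $\eps$-optimal parameter within $(2/\eps)e^{6D^2/\eps}$ iterations on average. This holds for arbitrary data, any number of experts and any number of covariates. With a ridge penalty, Theorem~\ref{thm:ridge} applies with $\kappa=3/(2l)$.

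\subsection{Policy gradient}
Maximising a probability of success is an instance of MMLE \citep{dayan}. Let $x$ be a successful trajectory of $H$ decisions, taken by a log-linear softmax policy whose features have norm at most one, and let $y$ be the event of success. Then $U$ is convex and $G=2H$. With reward one for success and zero otherwise, projected REINFORCE without a baseline \citep{williams} moves only after successful episodes. Those moves are Algorithm~\ref{alg} with $\lambda=1$ and $N=\infty$. With step size $\eps/(4H^2)$, it therefore visits a policy whose success probability is within a factor $e^{-\eps}$ of the best in $\{|\theta|\le D\}$, after at most $(2/\eps)e^{8H^2D^2/\eps}$ successful episodes on average.

\section{Conclusions}\label{sec:end}
Convexity of the complete-data problem does not remove local maxima. Together with a gradient bound, it does limit the cost of escaping them, and this limit does not involve the dimension. In the Euclidean Lipschitz setting, mirror descent with one tempered draw per iteration attains the optimal exponent up to a constant factor.

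The results have clear limits. They concern the best iterate, not the last one. They are informative when each observation has a moderate complete-data gradient, and say little about a single large observation, such as a graph in a stochastic block model, where $G$ grows with the data. Their cost is exponential in $G^2D^2/\eps$ or in $G^2/l$, which the lower bounds show to be unavoidable in the worst case. We have not closed the factor $e$ in Theorem~\ref{thm:lower}(b), and we have not proved lower bounds for the smooth class (S) or for non-Euclidean geometries.

\appendix

\section{The Gaussian mixture}\label{app:gm}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Up to a constant factor, $p_\theta(x,y)=\exp\{x(R^2+2R\theta)-\theta^2/2\}$. Write $\mu_n(x)\propto e^{b_nx}$, so that $b_0=-1$. Recursion~\eqref{eq:det} becomes
\[
\theta_{n+1}=(1-\gamma_{n+1})\theta_n+\gamma_{n+1}2R\tanh b_n,\qquad b_{n+1}=(1-\gamma_{n+1})b_n+\gamma_{n+1}(R^2+2R\theta_n).
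\]
Since $2\tanh1>1$ and $R\ge1$, the set $\{\theta\le-R,\ b\le-1\}$ is invariant. For $\theta\le-R$ the marginal likelihood is at most $2\exp\{-R^2-2R\theta-\theta^2/2\}\le2e^{R^2}$. At $\theta=2R$ it is at least $e^{3R^2}$. Hence $f(\theta_n)-f(\ts)\ge2R^2-\log2>R^2$.
\end{proof}

We now check the claims of Section~\ref{sec:gm}. If $\lambda=1$ and $\theta\le-R$, then $X=1$ has probability at most $e^{-2R^2}$. A draw $X=-1$ leads to $(1-\gamma)\theta-2R\gamma\le-R$. So $\E\tau\ge e^{2R^2}$.

For the tempered chain, take $G=4R$, $\bar B=8R^2$ and $K=3\ge\log(1+e^2)$. The first two terms of~\eqref{eq:eps} both equal $R^2/4$, so $\delta=R^2/2$. Then $\lambda\bar B/\gamma\le3072$ and $\lambda\delta\ge6/13$, and~\eqref{eq:mean} is bounded uniformly in $R$.

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{One iteration}
For finite $N$, let $P$ be the law of a batch $(Y,X^1,\dots,X^N)$. Let $Q$ be the law obtained by drawing $X^1$ from $p_\ts(\cdot|Y)$ instead, so that $dQ/dP=\rho_\ts(X^1,Y)$. This is the extended-space construction familiar from particle Markov chain Monte Carlo \citep{adh}. Define
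\[
f_N(\theta)=-\E_Q\log\hat p_\theta,\qquad f_\infty=f .
\]

\begin{lemma}\label{lem:fN}
For every $\theta\in\Theta$, $f(\theta)\le f_N(\theta)+\sqrt{\chi/N}$.
\end{lemma}
\begin{proof}
We have $\hat p_\theta/p_\theta(Y)=N^{-1}\sum_i\rho_\theta(X^i,Y)$. Under $Q$, the terms with $i\ge2$ have mean one given $(X^1,Y)$. Jensen's inequality and $\log(1+t)\le\sqrt t$ give
\[
f(\theta)-f_N(\theta)\le\E_\star\log(1+\rho_\theta/N)\le N^{-1/2}\,\E_\star\sqrt{\rho_\theta}.
\]
By the Cauchy--Schwarz inequality, $(\E_\star\sqrt{\rho_\theta})^2\le\E_\star[\rho_\ts]\,\E_\star[\rho_\theta/\rho_\ts]\le\chi$. The same computation, applied to $\log(1+\hat p_\theta/p_\theta(Y))$, shows that $\log\hat p_\theta$ has integrable positive part, so $f_N(\theta)\in(-\infty,\infty]$ is well defined.
\end{proof}

\begin{lemma}\label{lem:drift}
Let $(X,Y)$ be the pair selected by Algorithm~\ref{alg} when the current iterate is $\theta$. Suppose that $Z(x,y)\ge U(\theta,x,y)-U(\ts,x,y)-\xi(x,y)$, where $\E_\star|\xi|<\infty$. Then
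\[
\E\,e^{\lambda Z(X,Y)}\ge\exp\left\{\lambda\left[f_N(\theta)-f(\ts)-\E_\star\xi\right]-(1-\lambda)K\right\}.
\]
\end{lemma}
\begin{proof}
Let $N$ be finite and $\bar w=N^{-1}\sum_iw^i$. By exchangeability and a change of measure,
\[
\E\,e^{\lambda Z(X,Y)}=\E_P\left[\frac{w^1}{\bar w}e^{\lambda Z(X^1,Y)}\right]=\E_Q\left[\frac{w^1e^{\lambda Z(X^1,Y)}}{\bar w\,\rho_\ts(X^1,Y)}\right].
\]
The hypothesis on $Z$ gives
\[
w^1e^{\lambda Z}\ge\left(\frac{p_\ts(X^1,Y)}{\mu_0(X^1|Y)}\right)^{\lambda}e^{-\lambda\xi}=\big(p_\ts(Y)\,\rho_\ts\big)^\lambda e^{-\lambda\xi}.
\]
Concavity of $t\mapsto t^\lambda$ gives $\bar w\le\hat p_\theta^{\,\lambda}$. Therefore
\[
\E\,e^{\lambda Z(X,Y)}\ge\E_Q\exp\left\{\lambda\log p_\ts(Y)-\lambda\log\hat p_\theta-(1-\lambda)\log\rho_\ts-\lambda\xi\right\}.
\]
The exponent has integrable negative part, and Jensen's inequality gives the claim. For $N=\infty$ the same argument applies with $\bar w$ replaced by $\int\mu_0(x|Y)^{1-\lambda}p_\theta(x,Y)^\lambda dx$, which is at most $p_\theta(Y)^\lambda$.
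\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\theta^+$ be the mirror step from $\theta$ with $g=\nabla U(\theta,x,y)$, and put
\[
Z(x,y)=\gamma^{-1}\left[B_h(\ts|\theta)-B_h(\ts|\theta^+)\right].
\]
Under (L), inequality~\eqref{eq:three} and convexity show that Lemma~\ref{lem:drift} applies with $\xi=\gamma G^2/2$.

Under (S), put $g^\star=\nabla U(\ts,x,y)$. A convex function on $\R^d$ with $L$-Lipschitz gradient satisfies \citep[Theorem 2.1.5]{nesterov}
\[
\ip{g,\theta-\ts}\ge U(\theta,x,y)-U(\ts,x,y)+\frac1{2L}\|g-g^\star\|_*^2 .
\]
Also $\frac\gamma2\|g\|_*^2\le\gamma\|g-g^\star\|_*^2+\gamma\|g^\star\|_*^2$ and $\gamma\le1/(2L)$. By~\eqref{eq:three}, the lemma applies with $\xi=\gamma\|g^\star\|_*^2$. In both cases $\E_\star\xi\le\gamma G^2/2$.

Define $V_n=\exp\{-\lambda B_h(\ts|\theta_n)/\gamma\}\in(0,1]$ and
\[
\sigma=\inf\left\{n\ge0:\ f_N(\theta_n)\le f(\ts)+\frac{\gamma G^2}2+\frac{1-\lambda}\lambda K+\delta\right\}.
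\]
Lemma~\ref{lem:fN} gives $\tau\le\sigma$, so it suffices to prove both bounds for $\sigma$. Let $(\mathcal F_n)$ be the filtration of the algorithm. Since $V_{n+1}/V_n=e^{\lambda Z}$, Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:sub}
\E[V_{n+1}|\mathcal F_n]\ge e^{\lambda\delta}V_n\qquad\text{on }\{\sigma>n\}.
\end{equation}
Thus $e^{-\lambda\delta(n\wedge\sigma)}V_{n\wedge\sigma}$ is a submartingale. At time $T$ it is at most $1$ on $\{\sigma\le T\}$ and at most $e^{-\lambda\delta T}$ otherwise. Hence $V_0\le\Prob(\sigma\le T)+e^{-\lambda\delta T}$, which proves~\eqref{eq:prob}.

If $B_h(\ts|\cdot)\le\bar B$, then $V_n\ge v:=e^{-\lambda\bar B/\gamma}$. By~\eqref{eq:sub}, $\E[V_{n+1}-V_n|\mathcal F_n]\ge\lambda\delta v$ on $\{\sigma>n\}$. Summing over $n<T$ gives
\[
\lambda\delta v\,\E[\sigma\wedge T]\le\E V_{\sigma\wedge T}-V_0\le1-v .
\]
Letting $T\to\infty$ proves~\eqref{eq:mean}.\qed

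\subsection{Proof of Corollary~\ref{cor:total}}
Take $\delta=\eps/4$. With the stated $\gamma$ and $\lambda$, the first two terms of~\eqref{eq:eps} also equal $\eps/4$. Use $J$ runs of length $T$, where
\begin{gather*}
T=\left\lceil(S+\log2)\left(\frac4\eps+\frac1K\right)\right\rceil,\qquad J=\left\lceil2e^S\log\frac2\alpha\right\rceil,\\
N=\left\lceil\frac{64\chi(1+2GD)^2}{\eps^2}\right\rceil,\qquad M=\left\lceil\frac{512G^2D^2}{\eps^2}\log\frac{4J(T+1)}\alpha\right\rceil .
\end{gather*}
Since $1/(\lambda\delta)=4/\eps+1/K$, the previous proof gives $\Prob(\sigma\le T)\ge e^{-S}/2$ for each run. So with probability at least $1-\alpha/2$, one of the $J(T+1)$ iterates, say $\theta'$, satisfies $f_N(\theta')\le f(\ts)+3\eps/4$.

Put $\Delta_\theta=\log\hat p_{\theta_0}-\log\hat p_\theta$. By (L), $|\Delta_\theta|\le GD$. Hence $f_N$ is finite on $\Theta$ and $\E_Q\Delta_\theta=f_N(\theta)-f_N(\theta_0)$. Because $\Delta_\theta$ is symmetric in the particles,
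\[
\E_Q\Delta_\theta=\E_P[\bar\rho\,\Delta_\theta],\qquad\bar\rho=\frac1N\sum_i\rho_\ts(X^i,Y).
\]
Given $Y$, the terms of $\bar\rho$ are independent with mean one, so $\E_P(\bar\rho-1)^2\le\chi/N$. It follows that $|\E_Q\Delta_\theta-\E_P\Delta_\theta|\le GD\sqrt{\chi/N}$.

By Hoeffding's inequality and a union bound, with probability at least $1-\alpha/2$ the validation average of $\Delta_\theta$ is within $\eps/16$ of $\E_P\Delta_\theta$ at every iterate. The output $\hat\theta$ minimises this average. On both events, Lemma~\ref{lem:fN} gives
\[
f(\hat\theta)\le f_N(\hat\theta)+\sqrt{\chi/N}\le f_N(\theta')+\frac\eps8+(1+2GD)\sqrt{\chi/N}\le f(\ts)+\eps .
\]
The number of operations is $O(JTNM)$.\qed

\subsection{Proof of Theorem~\ref{thm:ridge}}
Write $r=l|\cdot|^2/2$. The function $f$ is $G$-Lipschitz. Comparing $f^l$ at $\ts$ and at $(1-t)\ts$ as $t\downarrow0$ gives $|\ts|\le G/l$. Define
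\[
A_n=\frac{l(n+1)}2|\ts-\theta_n|^2+r(\theta_n)-r(\ts).
\]
Then $A_0=0$. Minimising over the value of $\theta_n$ gives
\begin{equation}\label{eq:An}
A_n\ge-\frac{l|\ts|^2}{2(n+2)}\ge-\frac\kappa{n+2}.
\end{equation}
The objective in~\eqref{eq:ridge} is $l(n+1)$-strongly convex, so its value at $\ts$ exceeds its value at $\theta_n$ by at least $l(n+1)|\ts-\theta_n|^2/2$. Rearranging,
\begin{align*}
A_{n-1}-A_n&\ge\ip{g,\theta_n-\ts}+\frac{ln}2|\theta_n-\theta_{n-1}|^2+r(\theta_{n-1})-r(\ts)\\
&\ge\ip{g,\theta_{n-1}-\ts}-\frac\kappa n+r(\theta_{n-1})-r(\ts).
\end{align*}
By convexity, Lemma~\ref{lem:drift} applies to $Z=A_{n-1}-A_n$, with $\lambda=1$ and $\xi=\kappa/n+r(\ts)-r(\theta_{n-1})$. The proof of that lemma does not use the optimality of $\ts$.

Let $\sigma$ be the first $n$ with $f_N(\theta_n)+r(\theta_n)\le f^l(\ts)+\eps$. Then
\[
W_n=\exp\Big\{-A_n+\kappa\sum_{i=1}^n\frac1i-\eps n\Big\},
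\]
stopped at $\sigma$, is a submartingale with $W_0=1$. By~\eqref{eq:An},
\[
W_n\le\exp\{\kappa(1+\log(n+1))-\eps n\}\le e^\eps(\kappa/\eps)^\kappa ,
\]
where the second step maximises $\kappa\log t-\eps t$ over $t>0$. The condition on $T$ gives $W_T\le1/2$. Hence
\[
1\le\E W_{\sigma\wedge T}\le e^\eps(\kappa/\eps)^\kappa\,\Prob(\sigma\le T)+\tfrac12 ,
\]
and Lemma~\ref{lem:fN} completes the proof.\qed

\section{Proofs of the optimality results}\label{app:lower}

\subsection{Hiding a maximum}
We follow the classical strategy of hiding a small well in a flat objective \citep{ny}. The additional requirement here is that $U$ must remain convex.

Let $d=jk$ for positive integers $j$ and $k$, let $a>0$ and $l\ge0$, and let $\Theta$ be the centred ball of radius $D$ in $\R^d$. Define
\[
\Lambda(\theta)=\frac1k\sum_{i=1}^d\log\cosh(a\theta_i)-\frac l2|\theta|^2 ,
\]
and let $B_\Lambda$ be its Bregman divergence.

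\begin{lemma}\label{lem:hide}
Suppose that $\Lambda$ is strictly convex on $\Theta$ and that $a\sqrt j+\max_\Theta|\nabla\Lambda|\le G$. Suppose also that, for some $\eps'>\eps$, a random point $u\in\Theta$ satisfies $\Prob(B_\Lambda(u|\theta)\le\eps')\le\beta$ for all $\theta\in\Theta$. Then $\mathcal Q(\eps)\ge1/(2\beta)-1$ for the models on $\Theta$ with $|\cX|=2^j$ and ridge penalty $l$.
\end{lemma}
\begin{proof}
Let $\nu$ be uniform on $\{1,\dots,k\}$ and $\cX=\{-1,1\}^j$. Split $\theta$ into blocks $\theta^{(1)},\dots,\theta^{(k)}$ of length $j$. For a convex function $\psi$ on $\Theta$ set
\[
U(\theta,x,y)=\psi(\theta)-a\ip{x,\theta^{(y)}}+j\log2+c .
\]
The functions $\psi$ used below are uniformly bounded. We can thus fix $c$ so that $\sum_{x,y}e^{-U}<1$ for all of them, and assign the remaining probability to a value of $y$ that is not observed. Summing over $x$ shows that the objective is
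\[
f(\theta)+\frac l2|\theta|^2=c+\psi(\theta)-\Lambda(\theta).
\]
The \emph{flat model} has $\psi=\Lambda$. The model indexed by $u$ has
\[
\psi_u(\theta)=\max_{v\in\Theta}\left\{\Lambda(v)+\ip{\nabla\Lambda(v),\theta-v}-\big(\eps'-B_\Lambda(u|v)\big)_+\right\}.
\]
This function is convex, and we take as subgradient $\nabla\Lambda(v)$ for a maximising $v$. All these models therefore satisfy Assumption~\ref{ass:convex} and (L). Moreover,
\[
\psi_u(\theta)-\Lambda(\theta)=-\min_{v\in\Theta}\left\{B_\Lambda(\theta|v)+\big(\eps'-B_\Lambda(u|v)\big)_+\right\}.
\]
At $\theta=u$ this equals $-\eps'$. Outside the closed set $\mathcal A_u=\{\theta\in\Theta:B_\Lambda(u|\theta)\le\eps'\}$ it equals zero, and the minimum is attained only at $v=\theta$.

An E-query outside $\mathcal A_u$ therefore has the same answer in both models. Now consider an M-query. In the flat model its objective is strictly convex. If its minimiser lies outside $\mathcal A_u$, the two objectives agree near that point. The point is then a strict local minimiser in model $u$, and by convexity it is the only minimiser.

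Run an algorithm with budget $m$ on the flat model. Record its E-query points, the answers to its M-queries, and its output. These are at most $m+1$ points, and they are independent of $u$. With probability at least $1-(m+1)\beta$, none lies in $\mathcal A_u$. In that case the run on model $u$ with the same random bits is identical, and its output has objective value $c$, while the minimum is at most $c-\eps'$. So success with probability $1/2$ on every model requires $(m+1)\beta\ge1/2$.
\end{proof}

We will also use the inequality
\begin{equation}\label{eq:lc}
\log\cosh z>\sqrt{1+z^2}-1,\qquad z>0 .
\end{equation}
It follows by comparing derivatives, since $\sinh z>z$ implies $\tanh z>z/\sqrt{1+z^2}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Upper bounds.}
One E-query performs an iteration with $N=\infty$ and reveals the objective value, so the best iterate can be returned without validation. Take $\theta_0=0$, $h=|\cdot|^2/2$, $B=D^2/2$ and uniform $\mu_0$. For (a), use the values of $T$ and $J$ from the proof of Corollary~\ref{cor:total} with $\alpha=1/2$, and note that $S\le4\mathsf S$. For (b), use~\eqref{eq:prob} with $\lambda=1$, $\gamma=2(\eps-\eps^2)/G^2$ and $\delta=\eps^2$. Then $B/\gamma=G^2D^2/(4\eps(1-\eps))$, and $O(e^{B/\gamma})$ runs of length $O(\eps^{-3})$ suffice. Case (c) follows from Theorem~\ref{thm:ridge}.

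\paragraph{Lower bound in (a).}
Take $l=0$ and
\[
j=\lfloor\min(K,1+\eps)\rfloor,\qquad k=\left\lfloor\frac{G^2D^2}{32\eps j+64\eps^2}\right\rfloor,\qquad a=\frac G{2\sqrt j}.
\]
Then $j\ge1$ and $2^j\le e^K$, and the condition on $\eps$ ensures $k\ge1$. Also $|\nabla\Lambda|\le a\sqrt d/k\le G/2$, so the gradient condition of Lemma~\ref{lem:hide} holds.

Let $u$ be uniform on $\{\pm D/\sqrt d\}^d$. Put $z=aD/\sqrt d$ and $\eps'=(j/4)\log\cosh z$. With $t=4\eps/j$, the choice of $k$ gives
\[
z^2=\frac{G^2D^2}{4j^2k}\ge2t+t^2 .
\]
By~\eqref{eq:lc}, $\log\cosh z>t$, that is, $\eps'>\eps$.

A one-dimensional Bregman divergence increases as its second argument moves away from the first. So every coordinate with $u_i\theta_i\le0$ contributes at least $k^{-1}\log\cosh z$ to $B_\Lambda(u|\theta)$. If $B_\Lambda(u|\theta)\le\eps'$, there are at most $d/4$ such coordinates. By Hoeffding's inequality we may take $\beta=e^{-d/8}$.

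Finally, $\lfloor w\rfloor\ge w/2$ for $w\ge1$. Applying this to $k$ and then to $j$,
\[
d\ge\frac{G^2D^2}{64\eps}\cdot\frac j{j+2\eps}\ge\frac{G^2D^2}{64\eps}\min\left(\frac K{K+4\eps},\frac{1+\eps}{1+5\eps}\right)\ge\frac{\mathsf S}{320}.
\]
Lemma~\ref{lem:hide} gives the claim.

\paragraph{Lower bounds in (b) and (c).}
Take $k=1$ and $j=d$, and let $u$ be uniform on $\Theta$. On $\Theta$, the eigenvalues of $\nabla^2\Lambda$ lie between $\omega:=a^2/\cosh^2(aD)-l$ and $a^2$. If $\omega>0$, then $|\nabla\Lambda|\le a^2D$ and $B_\Lambda(u|\theta)\ge\omega|u-\theta|^2/2$. Comparing volumes, Lemma~\ref{lem:hide} applies with
\[
\beta=\left(\frac{2\eps'}{\omega D^2}\right)^{d/2},\qquad\text{provided that }\omega>0\text{ and }a\sqrt d+a^2D\le G .
\]

For (b), take $l=0$, $d=\lfloor G^2D^2/(2e\eps)\rfloor$ and $\eps'=\eps+\eps^2$, and let $a>0$ solve $a\sqrt d+a^2D=G$. As $\eps\to0$ we have $\omega\sim G^2/d$, so $2\eps'/(\omega D^2)\to1/e$. Hence $\log(1/\beta)\sim d/2\sim G^2D^2/(4e\eps)$.

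For (c), take $d=\lceil2\kappa\rceil-1$, so that $1\le d<G^2/l$. Choose $a$ with $l<a^2<G^2/d$. Then choose $D$, independently of $\eps$, so small that both provisos hold. With $\eps'=2\eps$ we obtain $\mathcal Q(\eps)\ge c\,\eps^{-d/2}$ for small $\eps$, and $d/2\ge\kappa-1/2$.\qed

\subsection{Proof of Proposition~\ref{prop:eth}}
Take a multigraph with $d$ vertices and $O(d)$ edges. For each edge $\{i,j\}$ create an observation with $r=1$ and $v=(e_i-e_j)/2$, where $e_i$ is the $i$th coordinate vector. Fix any rational $b\in[1/d,d]$ of polynomial bit length. Choose a rational $\eps$ between $(\eta/4)\log\cosh b$ and $(\eta/3)\log\cosh b$, and the least positive integer $\zeta$ with $e^{b-\zeta}\le\eps$. The input length, $D$ and $1/\eps$ are then polynomial in $d$.

Since $t-e^t\le\log s(t)\le t$, we have
\[
\Psi(\theta)-\eps\le\zeta-f(\theta)\le\Psi(\theta)\quad\text{on }\Theta ,
\]
where $\Psi(\theta)$ is the average of $\log\cosh((\theta_i-\theta_j)/2)$ over the edges. The function $\Psi$ is convex. At a vertex of the box it equals $\log\cosh b$ times the fraction of edges in the corresponding cut.

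An $\eps$-optimal $\hat\theta$ maximises $\Psi$ to within $2\eps$. Round its coordinates independently to $\pm b$, preserving their means. By Jensen's inequality, the resulting cut falls short of the maximum by at most $2\eta/3$ in expectation. By Markov's inequality it is within $\eta$ of the maximum with probability at least $1/3$, and this probability can be amplified by repetition.

Put $t=\log\cosh b\le4\eps/\eta$. By~\eqref{eq:lc}, $b^2\le2t+t^2\le16\eta^{-2}(\eps+\eps^2)$. Hence $D^2/(\eps+\eps^2)\le16d/\eta^2$. An algorithm as in the statement with $c<c_0\eta^2/16$ would therefore find the cut in time $O(e^{c_0d})$, contradicting Gap-ETH.\qed

\end{document}
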